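# Integrality gaps for the two-stage stochastic Steiner tree problem with one or several first-stage trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Zey's directed ILP formulations for the rooted two-stage stochastic Steiner tree problem with arbitrary costs have integrality gap $\Theta(n)$, already for one scenario with two terminals. Nested cuts reduce the gap to at most that of the group Steiner tree relaxation plus two, which is polylogarithmic for polynomially many scenarios.

We then let the first stage grow from $q$ prescribed sites. We consider formulations with the usual first-stage variables in which no constraint involves two scenarios. For $2\le q\le n/3$ sites and $n\le K\le 2^n$ scenarios, their best possible gap is $\sqrt{n(q+\log K)}$, up to factors polylogarithmic in $n$. The lower bound holds for such formulations of any size. The upper bound is attained by a directed formulation of polynomial size.

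## 1 Introduction

In the *Steiner tree problem* (STP) a set of terminals in an undirected graph has to be connected at minimum cost. The *two-stage stochastic Steiner tree problem* (SSTP) splits the purchase of edges into two stages, and the terminals and later prices are revealed in between.

An instance consists of a connected graph $G=(V,E)$ with $n$ vertices, first-stage costs $c^0\ge 0$, and scenarios $k\in\mathcal K=\{1,\dots,K\}$. Scenario $k$ has probability $p^k>0$, costs $c^k\ge0$, and a nonempty terminal set $T^k$. We look for edge sets $E^0,\dots,E^K$ such that $E^0\cup E^k$ connects $T^k$ for every $k$ and $c^0(E^0)+\sum_k p^kc^k(E^k)$ is minimum. No relation between the cost vectors is assumed.

In the *rooted* problem (rSSTP), a vertex $r$ belongs to all terminal sets and $E^0$ must be a tree containing $r$. Zey [21] motivates this by construction work that should proceed from a single place. He gives directed cut and flow formulations for the rSSTP and proves that they are equally strong. He also shows, with an example having two first-stage components, why orienting the first stage is problematic for the SSTP.

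We ask how far these directed formulations can be strengthened, and how much this depends on having only one first-stage tree. For the second question we introduce a common generalization of both problems. In the *SSTP with $q$ sites* we are also given a set $R\subseteq V$ with $|R|=q$. The first stage must be a forest in which every component with an edge contains a site. The rSSTP is the case $R=\{r\}$, and the SSTP is the case $R=V$.

The *integrality gap* of a formulation is the worst-case ratio between the integer optimum and the value of its LP relaxation. Our results are as follows.

- The directed formulations of [21] have gap between $n-2$ and $2n$ (Theorem 3).
- For the rSSTP, a formulation with *nested cuts* has gap $O(\log^2 n\log (nK))$. Its gap equals that of the directed group Steiner tree relaxation, up to one vertex and an additive 2 (Theorem 5). The same analysis leads to an $O(\log^2(nK))$-approximation (Corollary 6).
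- For $2\le q\le n/3$ and $n\le K\le 2^n$, every scenario-wise formulation, as defined in Section 3.3, has gap $\Omega\big(\sqrt{nq}/\log q+\sqrt{n\log (K/n)}\big)$ (Theorem 7). This includes the formulation that uses the exact convex hull of every single scenario.
- In this range the nested cut formulation matches the lower bound up to a polylogarithmic factor (Theorem 9).

Thus, for polynomially many scenarios, a second site raises the best scenario-wise gap from polylogarithmic to about $\sqrt n$. Further sites raise it gradually to about $n$.

*Organization.* Section 2 discusses earlier work. Section 3 presents the formulations. Section 4 bounds their gaps, first for one root (Sections 4.1 and 4.2) and then for several sites (Sections 4.3 and 4.4).

## 2 Related work

*Approximations.* For proportional costs and a common terminal, Gupta, Ravi and Sinha [13] obtain a constant factor by LP rounding. With arbitrary costs the SSTP contains the group Steiner tree problem (GST) [19] and is as hard as label cover [12]. Khodaverdian et al. [16] prove a hardness factor linear in the number of demands for a related temporal problem.

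For the GST with $N\ge2$ groups, the cut relaxation has gap $O(\log^2n\log N)$ [7, 8]. Hajiaghayi and Yun [14] recently gave a polynomial-time $O(\log n\log N)$-approximation, which does not bound this gap. A ratio of $\log^{2-\varepsilon}N$ is impossible, even when $\log n=\Theta(\log N)$, unless NP has zero-error randomized quasi-polynomial algorithms [15].

*Related publications.* Semi-directed formulations for the SSTP are given in [2, 21] and strengthened by Leitner et al. [18]. These works compare relaxations with one another. We are not aware of earlier bounds on the gap of the rooted formulations, or of bounds in terms of the number of first-stage components.

Convexifying each scenario separately gives the dual decomposition bound of Carøe and Schultz [3]. Dey, Molinaro and Wang [6] show that scenario-specific cuts leave a worst-case gap of $K$ for general covering programs.

Several of our ingredients have predecessors. Flows that use first-stage edges only in one piece adjacent to the root appear in [13]. Layered graphs serve the same purpose in multi-level network design [5]. The weakness exposed in Theorem 3 parallels the difference between facility-based and customer-based cuts in connected facility location [11]. One arc vector per root is used for Steiner forests in [20]. Lemma 4 is a form of the moat packing of [1, 10]. The square-root behavior of matching constraints, on which Theorem 7 builds, is known from Min-Rep, the minimization version of label cover [4].

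## 3 ILP formulations

*Notations and definitions.* The arc set $A$ contains both orientations of each edge, each with the cost of that edge. The set of arcs entering $S\subseteq V$ is $\delta^-(S)$. We write $z(A')=\sum_{a\in A'}z_a$ and $c\cdot z=\sum_a c_az_a$.

Every scenario has a designated terminal $r^k$, and $T^k_r=T^k\setminus\{r^k\}$. A set $S$ is a *valid cut* for scenario $k$ if $r^k\notin S$ and $S\cap T^k\ne\emptyset$. For the rSSTP we take $r^k=r$ and write $V_r=V\setminus\{r\}$.

### 3.1 Directed cut formulation

The first rooted model of [21] has binary arc vectors $z^0,\dots,z^K$:

$$(\mathrm{rSSTP}_{\mathrm{dc1}})\qquad \min\ c^0\cdot z^0+\sum_{k\in\mathcal K}p^k\,c^k\cdot z^k$$

$$z^0(\delta^-(S))\ge z^0(\delta^-(v))\qquad\forall S\subseteq V_r,\ \forall v\in S, \tag{1}$$

$$(z^0+z^k)(\delta^-(S))\ge1\qquad\forall k\in\mathcal K,\ \forall\text{ valid cuts }S. \tag{2}$$

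The second cut model $(\mathrm{rSSTP}_{\mathrm{dc2}})$ and the flow model $(\mathrm{rSSTP}_{\mathrm{df}})$ use the variables $y^k=z^0+z^k$. Their LP relaxations are equivalent to this one [21, Section 4.3].

### 3.2 Nested cut formulation

For an arbitrary set of sites we use a binary arc vector $z^{0,\rho}$ for each $\rho\in R$ and a binary arc vector $z^k$ for each scenario:

$$(\mathrm{SSTP}_{\mathrm{nc}})\qquad \min\ \sum_{\rho\in R}c^0\cdot z^{0,\rho}+\sum_{k\in\mathcal K}p^k\,c^k\cdot z^k$$

$$z^k(\delta^-(S))+\sum_{\rho\in R}z^{0,\rho}(\delta^-(S_\rho))\ge1. \tag{3}$$

Constraint (3) is imposed for every scenario $k$, every valid cut $S$, and all choices of sets $S_\rho\subseteq V\setminus\{\rho\}$ with

$$S_\rho\supseteq S\ \text{ if }\rho\notin S,\qquad S_\rho\supseteq V\setminus S\ \text{ if }\rho\in S.$$

For the rSSTP it reads $z^k(\delta^-(S))+z^0(\delta^-(S'))\ge1$ for $S\subseteq S'\subseteq V_r$. The choice $S'=S$ gives (2). Constraints (1) may be added, but we do not need them.

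**Lemma 1.** *Formulation $(\mathrm{SSTP}_{\mathrm{nc}})$ has the same optimum value as the SSTP with sites $R$.*

*Proof.* Take a feasible solution. In every first-stage tree choose one site $\rho$, orient the tree away from it, and let $z^{0,\rho}$ be its incidence vector. The other sites get the zero vector. In scenario $k$, contract the first-stage trees and orient $E^k$ so that all terminals are reachable from $r^k$.

A valid cut $S$ is then entered by a second-stage arc, or some first-stage tree meets both $S$ and $V\setminus S$. In the latter case let $\rho$ be the chosen site of that tree. The tree contains a directed path from $\rho$ into $S_\rho$. In both cases (3) holds.

Conversely, take a binary solution of (3). Let $V_\rho$ be the set of vertices reachable from $\rho$ in $z^{0,\rho}$, and choose a tree spanning $V_\rho$ from these arcs. Let $E^0$ be a spanning forest of the union of these trees, and let $E^k$ be the edges underlying $z^k$. This does not increase the cost.

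Let $S$ be the set of vertices not connected to $r^k$ in $E^0\cup E^k$. Each $V_\rho$ lies inside $S$ or inside its complement. If $S$ contained a terminal, the sets $S_\rho=V\setminus V_\rho$ would therefore violate (3). ∎

For a fractional solution define

$$\varphi_\rho(Y)=\min\{z^{0,\rho}(\delta^-(W)) : Y\subseteq W\subseteq V\setminus\{\rho\}\},$$

with $\varphi_\rho(Y)=\infty$ if $\rho\in Y$. This is the maximum flow from $\rho$ to $Y$ under the capacities $z^{0,\rho}$. Constraints (3) are equivalent to

$$z^k(\delta^-(S))+\sum_{\rho\in R\setminus S}\varphi_\rho(S)+\sum_{\rho\in R\cap S}\varphi_\rho(V\setminus S)\ge1 \tag{4}$$

for all $k$ and all valid cuts $S$.

**Lemma 2.** *The LP relaxation of $(\mathrm{SSTP}_{\mathrm{nc}})$ has an equivalent flow formulation of size polynomial in $n$ and $K$.*

*Proof.* For scenario $k$, start with a base copy of $(V,A)$ with capacities $z^k$. For each site $\rho$ add two copies with capacities $z^{0,\rho}$, and identify their vertices $\rho$ with the base vertex $\rho$.

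- In the first copy, add an arc of infinite capacity from each vertex to its base vertex.
- In the second copy, reverse all arcs and add an arc of infinite capacity from each base vertex to its copy.

Fix the sink side $S$ of a cut in the base copy and minimize over the other copies. If $\rho\notin S$, the two copies of $\rho$ contribute $\varphi_\rho(S)$ and $0$. If $\rho\in S$, they contribute $0$ and $\varphi_\rho(V\setminus S)$. By the max-flow min-cut theorem, (4) holds if and only if the network admits a unit flow from $r^k$ to each $t\in T_r^k$. ∎

### 3.3 Scenario-wise formulations

We call a linear formulation *scenario-wise* if it has the following properties.

1. Its variables form a first-stage block $u$ and one block $y^k$ per scenario. No constraint involves two scenario blocks.
2. Every feasible solution is represented by a feasible point in which $u=u(E^0)$ depends only on $E^0$. The blocks $u$ and $y^k$ contribute $c^0(E^0)$ and $p^kc^k(E^k)$ to the objective.
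3. On forests consisting of stars with centers in $R$ and leaves outside $R$, the vector $u(E^0)$ is an affine function of the incidence vector of $E^0$.

Property 3 holds for the usual first-stage edge, arc, node and flow variables, also when they are indexed by sites. There is no limit on the number of constraints or of second-stage variables.

Formulation $(\mathrm{SSTP}_{\mathrm{nc}})$ is scenario-wise. So is the formulation requiring, for each $k$, that the edge variables of the first stage and of scenario $k$ lie in the convex hull of the feasible pairs $(E^0,E^k)$. Its LP value is the dual decomposition bound [3].

## 4 Strength of the formulations

### 4.1 Directed cuts for the rSSTP

**Theorem 3.** *For $n\ge4$, the gap of $(\mathrm{rSSTP}_{\mathrm{dc1}})$, $(\mathrm{rSSTP}_{\mathrm{dc2}})$ and $(\mathrm{rSSTP}_{\mathrm{df}})$ lies between $n-2$ and $2n$. The lower bound holds on a series-parallel graph with one scenario and two terminals.*

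*Proof.* Take the vertices $r,h,t,v_1,\dots,v_{n-3}$, let $T^1=\{r,t\}$, and put $\varepsilon=1/(n-2)$. The table lists all edges, each with one orientation, together with a fractional solution. The reverse arcs have value 0.

| arc | $c^0$ | $c^1$ | $z^0$ | $z^1$ |
|---|---|---|---|---|
| $(r,h)$ | 1 | 0 | $\varepsilon$ | $1-\varepsilon$ |
| $(h,t)$ and $(h,v_i)$ | 0 | 1 | $\varepsilon$ | 0 |
| $(v_i,t)$ | 1 | 0 | 0 | $\varepsilon$ |

Every integer solution uses an edge of the second row. Buying it in the second stage costs 1. Buying it in the first stage forces $\{r,h\}\in E^0$, which also costs 1.

The vector $z^0$ is $\varepsilon$ times a spanning arborescence, so it satisfies (1). The vector $z^0+z^1$ is a unit $r$–$t$ flow, so (2) holds. The fractional cost is $\varepsilon$, which proves the lower bound.

For the upper bound we use that the undirected cut relaxation of the STP has gap at most 2 [1, 10]. Given a fractional solution, let

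$$U=\{r\}\cup\{v: z^0(\delta^-(v))\ge1/n\}.$$

By (1), the vector $nz^0$ has value at least 1 on every cut separating $U$. Hence some tree containing $U$ costs at most $2n\,c^0\cdot z^0$.

A valid cut $S$ disjoint from $U$ has $z^0(\delta^-(S))\le (n-1)/n$, so (2) gives $nz^k(\delta^-(S))\ge1$. After contracting $U$, the terminals of scenario $k$ can therefore be connected at cost at most $2n\,c^k\cdot z^k$. ∎

The example satisfies the additional degree and subtour constraints of [21, Section 3.4], since $z^0$ is a scaled arborescence and $z^0+z^1$ is an acyclic unit flow. It violates the nested cut with $S=\{t,v_1,\dots,v_{n-3}\}$ and $S'=S\cup\{h\}$.

### 4.2 Nested cuts for the rSSTP

We first express the second-stage cost as a sum of penalties. Fix costs $c$ with shortest-path distances $d$, and a vertex set $T$. For $\tau\ge0$, let $H_\tau$ be the graph on $T$ joining all pairs at distance at most $2\tau$. The *moats at time $\tau$* are the sets $\{v: d(v,C)\le\tau\}$, where $C$ is a component of $H_\tau$.

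Moats at the same time are disjoint, and each is contained in a moat at every later time. Hence the moats form a laminar family with at most $2n$ members. Let $w_M$ be the measure of the set of times at which $M$ is a moat. For $\emptyset\neq U\subseteq V$ put

$$\pi(U)=\sum_{M:\ M\cap U=\emptyset}w_M .$$

**Lemma 4.**

*(a) There is an edge set of cost at most $2\pi(U)$ that connects every vertex of $T$ to some vertex of $U$.*

*(b) If $z\ge0$ and $z(\delta^-(M))\ge\xi>0$ for every moat $M$ disjoint from $U$, then $\pi(U)\le c\cdot z/\xi$.*

*Proof.* (a) Consider the complete graph on $T$ and one extra vertex representing $U$, with lengths $d(t,t')$ and $d(t,U)$. Let $\kappa(s)$ be the number of components when only edges of length at most $s$ are kept. A minimum spanning tree has length $\int_0^\infty(\kappa(s)-1)\,ds$.

For $s=2\tau$, every component not containing the extra vertex is a component $C$ of $H_\tau$ with $d(C,U)>2\tau$. Its moat is disjoint from $U$. So the integral is at most $2\pi(U)$. Now replace the tree edges by shortest paths.

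(b) Suppose that the arc $a=(i,j)$ enters the moat of $C$ at time $\tau$. A vertex of $T$ nearest to $j$ is within distance $2\tau$ of $C$, and so belongs to $C$. Since $i$ is outside the moat,

$$d(j,T)\le\tau<d(j,T)+c_a.$$

At any time at most one moat contains $j$. Thus $\sum_{M:\,a\in\delta^-(M)}w_M\le c_a$. Multiplying by $z_a$ and summing over all arcs gives $\xi\,\pi(U)\le c\cdot z$. ∎

The *moats of scenario $k$* are those defined by $c^k$ and $T_r^k$. We denote their penalty function by $\pi^k$.

The GST asks for a cheapest tree that contains $r$ and meets each of some given vertex sets, the *groups*. Its directed cut relaxation requires $z(\delta^-(W))\ge1$ for every $W\subseteq V_r$ that contains a group. Let $\Gamma(n,N)$ be the gap of this relaxation for at most $n$ vertices and at most $N$ groups. By [7, 8], $\Gamma(n,N)=O(\log^2n\log 2N)$.

**Theorem 5.** *Let $\gamma(n,N)$ be the gap of $(\mathrm{SSTP}_{\mathrm{nc}})$ on rSSTP instances with at most $n$ vertices and $\sum_k|T_r^k|\le N$. Then*

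$$\Gamma(n-1,N)\le\gamma(n,N)\le\Gamma(n,N)+2 .$$

*Proof.* For the upper bound, fix a fractional solution and put $\Gamma=\Gamma(n,N)$. Call a moat $M$ *heavy* if $\varphi_r(M)\ge\Gamma/(\Gamma+2)$.

The inclusion-minimal heavy moats of scenario $k$ are disjoint, and each contains a vertex of $T^k_r$. Over all scenarios there are thus at most $N$ of them, and we take them as groups. The vector $\frac{\Gamma+2}{\Gamma}z^0$ is feasible for the resulting GST relaxation. Hence some tree of cost at most $(\Gamma+2)\,c^0\cdot z^0$ contains $r$ and meets every heavy moat. We buy it in the first stage.

A moat $M$ of scenario $k$ that misses this tree is a valid cut and is not heavy. By (4), $z^k(\delta^-(M))\ge2/(\Gamma+2)$. Lemma 4 gives a second stage of cost at most $(\Gamma+2)\,c^k\cdot z^k$.

For the lower bound we use a reduction in the style of [19]. Take a GST instance and use its costs in the first stage. Add a vertex $t$ adjacent to all others. For the $k$-th group create a scenario with terminals $\{r,t\}$ in which the edges between $t$ and this group are free. All remaining costs are prohibitively large. The integer optimum is then that of the GST instance.

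Given a fractional GST solution $z^0\le 1$, set $z^k=1$ on the arcs from group $k$ to $t$. A valid cut is either entered by one of these arcs or contains the whole group. In both cases (4) holds, so the LP value does not increase. ∎

**Corollary 6.** *The rSSTP with arbitrary costs has a polynomial-time $O(\log^2(nK))$-approximation.*

*Proof.* Let $U$ be the vertex set of a first-stage tree $E^0$. An optimum second stage, oriented away from $U$, enters every moat disjoint from $U$. By Lemma 4 its cost lies between $\pi^k(U)$ and $2\pi^k(U)$. Up to a factor of 2, it therefore suffices to minimize $c^0(E^0)+\sum_kp^k\pi^k(U)$.

This is a GST instance. For each scenario $k$ and each of its moats $M\not\ni r$, attach a new leaf to $r$ at cost $p^kw_M$, and let this leaf and $M$ form a group. The moats change only at times equal to a distance or half a distance, so the construction is polynomial. There are $O(nK)$ vertices and groups. We apply the $O(\log n\log N)$-approximation of [14, Theorem 1.1]. ∎

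By the reduction in Theorem 5, the exponent 2 is optimal under the complexity assumption of [15].

### 4.3 A lower bound for several sites

**Theorem 7.** *Let $2\le q\le n/3$ and $n\le K\le2^n$. There is an instance with $n$ vertices, $q$ sites, $K$ scenarios and two terminals on which every scenario-wise formulation has gap*

$$\Omega\Big(\frac{\sqrt{nq}}{\log q}+\sqrt{n\log (K/n)}\Big).$$

*Proof.* We describe one construction and choose its parameters separately for the two terms.

*The instance.* Let $g,L,m$ be positive integers with $2gL\le q$ and $q+2gLm+2\le n$. The graph is complete. From the sites we form $gL$ disjoint pairs $(a_i,b_i)$. Each paired site is the center of a star with $m$ private leaves outside $R$. Two further vertices $s,t\notin R$ are the terminals of every scenario. Star edges have first-stage cost 1.

The $K$ scenarios are equally likely and are drawn independently. For one scenario, split the pairs uniformly at random into $g$ ordered *chains* of $L$ pairs each. Independently for each pair, choose a uniformly random perfect matching between the leaves of $a_i$ and the leaves of $b_i$. The free second-stage edges are the matching edges and, for each chain $(i_1,\dots,i_L)$, the edges

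$$\{s,a_{i_1}\},\ \{b_{i_1},a_{i_2}\},\ \dots,\ \{b_{i_{L-1}},a_{i_L}\},\ \{b_{i_L},t\}.$$

All other costs in both stages equal $nK$.

A solution of cost less than $n$ consists of a set $F$ of star edges and of free edges. Call a pair *bridged* if $F$ contains the star edges at both ends of one of its matching edges. Then $F$ connects the terminals of a scenario if and only if all pairs of some chain are bridged. There are fewer than $2^n$ possible sets $F$.

*The LP value is at most $2L$.* Fix any outcome of the scenarios. For scenario $k$, choose a chain uniformly at random, and choose one matching edge uniformly at random in each of its pairs. Buy the $2L$ adjacent star edges in the first stage and the free edges in scenario $k$. Complete the other scenarios arbitrarily. Let $(\bar u^k,\bar y^k)$ be the expectation of the blocks $(u,y^k)$ representing this random solution.

Each star edge is bought with probability $1/(gm)$, whatever $k$ is. By Property 3, all $\bar u^k$ equal the same vector $\bar u$. By Property 1 and convexity, $(\bar u,\bar y^1,\dots,\bar y^K)$ is feasible for the LP relaxation. By Property 2 its cost is $2L$.

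*First term.* Choose

$$L=1+\lceil\log_2\lfloor q/2\rfloor\rceil,\qquad g=\Big\lfloor\frac{\lfloor q/2\rfloor}{L}\Big\rfloor,\qquad m=\Big\lfloor\frac{n-q-2}{q}\Big\rfloor .$$

These parameters are admissible, with $g=\Omega(q/\log q)$, $m=\Omega(n/q)$ and $g2^{-L}\le1/2$.

Fix $F$ with $|F|\le gL\sqrt m$, having $m_i$ edges at $a_i$ and $m_i'$ edges at $b_i$. The probability $\beta_i$ that pair $i$ is bridged satisfies

$$\beta_i\le\min\Big\{1,\frac{m_im_i'}{m}\Big\}\le\sqrt{\frac{m_im_i'}{m}}\le\frac{m_i+m_i'}{2\sqrt m}.$$

So the mean of the $\beta_i$ is at most $1/2$.

A given chain consists of a uniformly random $L$-subset of the pairs. By Maclaurin's inequality, the average of $\prod_{i\in I}\beta_i$ over all $L$-subsets $I$ is at most $2^{-L}$. Hence $F$ serves one scenario with probability at most $g2^{-L}\le1/2$, and all scenarios with probability at most $2^{-n}$.

By a union bound over $F$, some instance has integer optimum at least $gL\sqrt m$. Its gap is at least $g\sqrt m/2=\Omega(\sqrt{nq}/\log q)$.

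*Second term.* Choose $g=L=1$ and $m=\lfloor(n-q-2)/2\rfloor=\Omega(n)$. Put

$$\sigma=\min\Big\{\frac m3,\ \sqrt{\frac m3\ln\frac Kn}\Big\}.$$

Fix $F$ with $|F|\le\sigma$, and expose the matching partners of the bought leaves of $a_1$ one at a time. The pair is not bridged with probability at least

$$\Big(1-\frac{\sigma}{m-\sigma}\Big)^{\sigma}\ge\Big(1-\frac{3\sigma}{2m}\Big)^{\sigma}\ge e^{-3\sigma^2/m}\ge\frac nK .$$

Thus $F$ serves all scenarios with probability at most $e^{-n}$. By a union bound, some instance has gap at least $\sigma/2$. Since $K\le 2^n$, this is $\Omega(\sqrt{n\log(K/n)})$.

The instance with the larger of the two gaps proves the theorem. ∎

The step from one site to two also changes the approximability, because a label cover reduction in the spirit of [12] needs only two stars. Take a Min-Rep instance with projection constraints. Its left labels become the leaves of a site $a$ and its right labels the leaves of a site $b$, with first-stage cost 1 on the star edges. Each constraint gives a scenario with terminals $\{a,b\}$ whose free edges join the left labels of that constraint to their projections. All other costs are prohibitive.

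A scenario is served exactly when some left label and its projection are both bought. By [17], the problem with two sites therefore has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial algorithms. This contrasts with Corollary 6.

### 4.4 Nested cuts for several sites

We use two known tools.

**(R) Random trees** [7, 8]. Given costs $c$, capacities $z\ge0$ and a vertex $\rho$, there is a random tree containing $\rho$ with expected cost $O(\log n)\,c\cdot z$ and the following property. Every set $Y$ that can receive one unit of flow from $\rho$ under $z$ is met with probability $\Omega(1/\log n)$.

This is one round of the Garg–Konjevod–Ravi rounding on a random tree embedding. The random experiment does not depend on $Y$.

**(C) Clusters** [9]. Given costs $c$ and weights $z\ge0$, region growing partitions $V$ into clusters with two properties. Each cluster has diameter $O(\log n)\,c\cdot z$ in the shortest-path distances of $c$. The arcs between different clusters have total $z$-weight at most $1/4$.

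With several sites, trees grown from different sites must reach a common cluster. The next lemma derives this from a cut condition alone.

**Lemma 8.** *Let $X$ and $Y$ be random subsets of a set $J$ with $|J|\le n$, and let $0<\eta\le1$. Suppose that*

$$\Pr[X\cap S\ne\emptyset]+\Pr[Y\setminus S\ne\emptyset]\ge\eta\qquad\forall S\subseteq J .$$

*Take $\lambda$ copies of $X$ and $\lambda$ copies of $Y$, all independent. The union of the former is disjoint from the union of the latter with probability at most*

$$2\exp\Big(-\min\Big\{\frac{\lambda\eta}{32},\frac{\lambda^2\eta^2}{16n}\Big\}\Big).$$

*Proof.* Build a network with a node for each element of $J$, each value $X'$ of $X$, and each value $Y'$ of $Y$. The source has an arc of capacity $\Pr[X=X']$ to $X'$. The node $Y'$ has an arc of capacity $\Pr[Y=Y']$ to the sink. There are arcs of infinite capacity from $X'$ to each $j\in X'$ and from each $j\in Y'$ to $Y'$.

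Consider a finite cut, and let $S$ be the set of elements of $J$ on its sink side. Its capacity is at least $\Pr[X\cap S\ne\emptyset]+\Pr[Y\setminus S\ne\emptyset]$. So there is a flow of value exactly $\eta$. Let $f_j$ be the flow through $j$.

Given $X=X'$, mark at most one element of $X'$: mark $j$ with probability equal to the flow on $(X',j)$ divided by $\Pr[X=X']$. Each copy of $X$ then marks $j$ with probability $f_j$. In the same way, each copy of $Y$ marks at most one of its elements, and marks $j$ with probability $f_j$.

Call $j$ *large* if $f_j\ge\eta/(2n)$. The large elements carry flow at least $\eta/2$. Expose the copies of $X$ one at a time, and let $Q$ be the set of large elements marked so far. A step *succeeds* if it enlarges $Q$ or if $f(Q)\ge\eta/4$ already holds.

Whatever happened earlier, a step succeeds with probability at least $\eta/4$. By the Chernoff bound, at least $\lambda\eta/8$ steps succeed, except with probability $e^{-\lambda\eta/32}$. If that many succeed, the final set satisfies

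$$f(Q)\ge\min\Big\{\frac\eta4,\frac{\lambda\eta^2}{16n}\Big\}.$$

The copies of $Y$ all miss $Q$ with probability at most $e^{-\lambda f(Q)}$. Adding the two failure probabilities proves the lemma. ∎

**Theorem 9.** *For $1\le q\le n$ sites and $K\le2^n$ scenarios, the gap of $(\mathrm{SSTP}_{\mathrm{nc}})$ is*

$$O\Big(\sqrt{n\,(q+\log (nK))}\ \log^2n\,\log 2q\Big).$$

*For polynomially many scenarios it is $O(\sqrt{nq}\,\log^3n)$.*

*Proof.* Fix a fractional solution and put $Z_k=c^k\cdot z^k$. For each scenario fix clusters by applying (C) to $c^k$ and $z^k$.

*Step 1: one round of sampling.* For a site $\rho$, choose each $j\in\{0,\dots,\lceil\log_24q\rceil\}$ with probability $2^{-j-1}$, and apply (R) to $c^0$ and $2^jz^{0,\rho}$. With the remaining probability take the trivial tree $\{\rho\}$. The expected cost is $O(\log n\log 2q)\,c^0\cdot z^{0,\rho}$.

Suppose that $\varphi_\rho(Y)\ge1/(4q)$. The least $j$ with $2^j\varphi_\rho(Y)\ge1$ is chosen with probability at least $\min\{1,\varphi_\rho(Y)\}/4$. So the tree meets $Y$ with probability at least $\theta\min\{1,\varphi_\rho(Y)\}$, where $\theta=\Omega(1/\log n)$ and $\theta\le 1$.

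A *round* draws such a tree independently for every site. Put $\eta=\theta/8$. For any sets $Y_\rho\subseteq V$ we have

$$\sum_{\rho\in R}\varphi_\rho(Y_\rho)\ge\tfrac12\quad\Longrightarrow\quad\Pr[\text{the tree of some }\rho\text{ meets }Y_\rho]\ge\eta. \tag{5}$$

Indeed, the terms below $1/(4q)$ sum to at most $1/4$. The other terms, truncated at 1, sum to at least $1/4$. The probability is therefore at least $1-e^{-\theta/4}\ge\eta$.

*Step 2: the first stage.* Put

$$\Lambda=q+\ln(nK)+3,\qquad \lambda=\Big\lceil\frac{32\Lambda+4\sqrt{n\Lambda}}{\eta}\Big\rceil,$$

and perform $\lambda$ independent rounds. Let $V_\rho$ be the set of vertices in the trees of site $\rho$, and let $U=\bigcup_\rho V_\rho$. Let $E^0$ be a spanning forest of the union of all trees. It is a feasible first stage.

We claim that with probability at least $3/4$, the following holds for every scenario $k$.

- **(i)** The set $U$ meets every moat $M$ of scenario $k$ with $\sum_\rho\varphi_\rho(M)\ge1/2$.
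- **(ii)** For every $t\in T_r^k$ and every partition of $R$ into possibly empty sets $R_1,R_2$, some cluster of scenario $k$ meets both $\{r^k\}\cup\bigcup_{\rho\in R_1}V_\rho$ and $\{t\}\cup\bigcup_{\rho\in R_2}V_\rho$.

By (5), a fixed moat violates (i) with probability at most $e^{-\lambda\eta}\le e^{-\Lambda}$.

For (ii), fix $k,t,R_1,R_2$, and let $J$ be the set of clusters of scenario $k$. For one round, let $X$ consist of the clusters that contain $r^k$ or meet the tree of a site in $R_1$. Define $Y$ in the same way from $t$ and $R_2$. Since $R_1$ and $R_2$ are disjoint, the $\lambda$ rounds give mutually independent copies of $X$ and $Y$.

To check the hypothesis of Lemma 8, identify $S\subseteq J$ with the union of its clusters. If $S$ meets $R_1\cup\{r^k\}$ or omits a vertex of $R_2\cup\{t\}$, one of the two probabilities equals 1. Otherwise $S$ is a valid cut with $R\cap S=R_2$. Since $z^k(\delta^-(S))\le1/4$, constraint (4) gives

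$$\sum_{\rho\in R_1}\varphi_\rho(S)+\sum_{\rho\in R_2}\varphi_\rho(V\setminus S)\ge\tfrac34,$$

and the hypothesis follows from (5). By Lemma 8, this choice of $k,t,R_1,R_2$ violates (ii) with probability at most $2e^{-\Lambda}$.

There are at most $2nK$ moats and at most $2^qnK$ choices in (ii). The total failure probability is at most $(2+2^{q+1})\,nK\,e^{-\Lambda}<1/4$, which proves the claim.

By Markov's inequality, we can fix an outcome that satisfies (i), (ii) and

$$c^0(E^0)=O(\lambda\log n\log2q)\sum_{\rho\in R}c^0\cdot z^{0,\rho}.$$

*Step 3: the second stage.* Fix a scenario $k$. A moat $M$ disjoint from $U\cup\{r^k\}$ is a valid cut containing no site. By (i) and (4), it satisfies $z^k(\delta^-(M))\ge1/2$. By Lemma 4, we can connect every terminal to $U\cup\{r^k\}$ at cost at most $4Z_k$.

Consider the graph formed by these edges and $E^0$. Every terminal lies in a component that contains a site or $r^k$, and there are at most $q+1$ such components. Form an auxiliary graph on them, joining two components whenever some cluster meets both.

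In the auxiliary graph, the component of every terminal $t$ is reachable from the component of $r^k$. Otherwise, let $R_1$ be the sites in reachable components and $R_2$ the remaining sites. Then (ii) gives an edge from a reachable to an unreachable component, a contradiction.

A spanning forest of the auxiliary graph has at most $q$ edges. We realize each of them by a shortest path between two vertices of one cluster, at cost $O(\log n)Z_k$. This connects $T^k$ at total second-stage cost $O(q\log n)Z_k$.

The gap is therefore $O(\lambda\log n\log2q+q\log n)$. Since $K\le2^n$, we have $\Lambda=O(n)$ and hence $\lambda=O(\sqrt{n\Lambda}\,\log n)$. Together with $q\le\sqrt{nq}$, this gives the stated bound. ∎
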